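# ListSFL: Top Model Training at Nearly the Data Cost of One Gradient, Given Finite-Precision Activations and Unlimited Server Computation

Claude

*Autonomous unpublished manuscript*

**Abstract**—In asynchronous split federated learning (SFL), slow clients limit the supply of fresh activations, while the server can reuse or synthesize activations freely. We study how much data this freedom can save. Suppose that the bottom model is frozen, each uploaded record has $b$ bits, and server computation is unlimited. Suppose also that the loss is known, nonnegative and differentiable, with gradient second moment at most $\sigma^2$. We propose ListSFL, which trains the top model on a synthetic distribution built from deliberately incomplete summaries of the records. For every $\delta>0$, it reaches root-mean-square population gradient $\epsilon\le\sigma$ from $C_\delta(b\sigma/\epsilon)^\delta\sigma^2/\epsilon^2$ i.i.d. records. The bound needs no convexity or smoothness and is independent of the model dimension and the initial loss. For $b$ polynomial in $1/\epsilon$ it is $\epsilon^{-2+o(1)}$, compared with the known dimension-free rates $\epsilon^{-3}$ and $\epsilon^{-4}$. For clients with known fixed speeds and known label distributions, ListSFL is minimax optimal up to a subpolynomial factor in time and a constant factor in accuracy. We also show that a factor $\log b$ is necessary. The results are information-theoretic, and we give no efficient implementation.

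**Index Terms**—Split Federated Learning, Asynchronous Training, Synthetic Activations, Sample Complexity, Nonconvex Optimization.

## I. Introduction

Edge devices collect much of the data on which large models are trained, but they can rarely host those models. Split federated learning (SFL) therefore leaves a small bottom model on each client and places the top model on a server [1]. The clients upload activations, from which the server computes losses and gradients.

When clients run at different speeds, the activations that arrive do not represent the intended objective. Recent systems respond by processing activations at the server. MergeSFL merges them across clients [2], and GAS generates additional ones [3]. CoASFL buffers them and selects combinations with nearly balanced labels [4]. It calls the imbalance *horizontal inconsistency*, and its convergence bound retains deviation terms that need not vanish as training proceeds.

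These designs rest on a special feature of SFL. An activation gives the server the entire loss function of one example, so it remains usable after any number of top model updates. This raises a basic question: **how long must the server wait for its clients if it makes the best possible use of their activations?**

Existing theory does not settle this question. For smooth nonconvex objectives, first-order methods need order $\epsilon^{-4}$ samples to reach gradient norm $\epsilon$, or $\epsilon^{-3}$ under mean-square smoothness [5]–[7]. Optimal asynchronous first-order methods pay for one accurate gradient estimate order $\epsilon^{-2}$ times [8], [9]. The matching lower bounds hide the loss behind a local oracle. When the loss is known, nearly $\epsilon^{-2}$ samples suffice for smooth convex problems [10]. For general nonconvex problems, $\epsilon^{-3}$ is the best dimension-free rate that we know of [11], apart from bounds that grow at least polynomially with the size of a record.

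We propose ListSFL, a server procedure for a frozen bottom model and finite-precision records. It shows that, with unlimited computation, the whole of top model training needs little more data than a single gradient estimate. Our contributions, under Assumptions 1–3 below, are as follows:

- We show that for any deterministic training routine fixed in advance, a synthetic distribution can be built on which the routine does not overfit the gradient. This gives the sample bound $C_\delta(b\sigma/\epsilon)^\delta\sigma^2/\epsilon^2$ for every $\delta>0$ (Theorem 1 and Corollary 1).
- We determine the cost of horizontal inconsistency for all known fixed speeds and label distributions, up to a subpolynomial factor in time and a constant factor in accuracy (Theorems 1 and 2).
- We prove that the dependence on the record size $b$ must be at least logarithmic (Theorem 3).

Section II describes the setting and the obstacles. Section III presents ListSFL, and Section IV analyzes it. Section V gives lower bounds and comparisons. Section VI reviews earlier work, and Section VII concludes.

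## II. Background and Motivation

### A. Asynchronous Split Federated Learning

There are $N$ clients, and the bottom model is fixed. Client $i$ uploads one *record* $(c,a)$ every $\tau_i$ seconds. The label $c\in[M]$ has distribution $\mathbf V_i$. Given $c$, the activation $a$ has an unknown distribution $P_c$ on a finite set $\mathcal X$. We write $P=(P_1,\dots,P_M)$.

As in [4], the balanced label distribution is $\Phi_0=\frac1N\sum_i\mathbf V_i$. Labels with $\Phi_0(c)=0$ are omitted. For a tuple $Q=(Q_1,\dots,Q_M)$, a loss $f$ and a top model $\boldsymbol w\in\mathbb R^d$, let

$$
F_Q(\boldsymbol w)=\sum_{c}\Phi_0(c)\,\mathbb E_{a\sim Q_c}f(\boldsymbol w;c,a).
$$

The goal is to make $\|\nabla F_P(\boldsymbol w)\|$ small. For $\sigma>0$, we denote by $\mathcal P$ the convex set of tuples $Q$ with

$$
\mathbb E_{a\sim Q_c}\|\nabla f(\boldsymbol w;c,a)\|^2\le\sigma^2\quad\text{for all }\boldsymbol w\text{ and }c. \tag{1}
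$$

This model also covers unrelated client distributions: let $c$ be the client index and store the class label inside $a$. With $N=M=1$, it is ordinary learning from i.i.d. examples.

### B. Characterization of Horizontal Inconsistency

By time $t$, client $i$ has uploaded $n_i(t)=\lfloor t/\tau_i\rfloor$ records. Let $n(t)=\sum_i n_i(t)$, and let $\nu_c(t)=\sum_i n_i(t)\mathbf V_i(c)$ be the expected count of label $c$. Define

$$
\omega(t)=\max\Big\{\sum_c\Phi_0(c)u_c:\ u\in[0,1]^M,\ \sum_c\nu_c(t)u_c^2\le1\Big\}. \tag{2}
$$

This is a modulus of continuity in the sense of Donoho [12]. We will see that $\sigma\omega(t)$ is, up to a constant, the accuracy with which the gradient at one fixed model can be estimated by time $t$.

Let $\Psi$ be the arrival label distribution, so that $\Psi(c)\propto\sum_i\mathbf V_i(c)/\tau_i$. For $t\ge\max_i\tau_i$ we have $n_i(t)\ge t/(2\tau_i)$, and the Cauchy–Schwarz inequality gives

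$$
\omega(t)^2\le\sum_c\frac{\Phi_0(c)^2}{\nu_c(t)}\le\frac{2\big(1+\chi^2(\Phi_0\|\Psi)\big)}{t\sum_i1/\tau_i}. \tag{3}
$$

### C. Characterization of Overfitting

Accuracy at a fixed model does not imply accuracy at a model trained on the same records. Two examples with $N=M=1$ show the difficulty.

*Replaying the buffer can fail.* Let $P$ be uniform on $2^b$ activations. Take $\boldsymbol w=((x_a)_a,y)$ and $f(\boldsymbol w;a)=(1+\sin y)\sin^2x_a$. Set $y=0$, $x_a=0$ on buffered activations, and $x_a=\pi/2$ elsewhere. This point minimizes the buffered loss exactly. Yet $\partial_yF_P\ge1/2$ whenever the buffer holds at most $2^{b-1}$ records.

*Bayesian inference from all records can also fail.* This example follows an idea of Elder [13]. For $j=1,\dots,k$, draw a uniform secret $s_j\in\mathbb F_2^j$. A record consists of a uniform $x\in\mathbb F_2^k$ and the $k$ parities $y_j=\langle x_{1:j},s_j\rangle$, so $b=2k$. After $n<k$ records, with probability at least $1/2$, the secret $s_{n+1}$ has exactly two candidates. For either candidate $s$, the function $(-1)^{y_{n+1}+\langle x_{1:n+1},s\rangle}$ has population mean $0$ or $1$ with equal posterior probability. The posterior thus points to a function whose mean it cannot predict.

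### D. Discussion

In the second example, further records resolve old ambiguities but expose new ones. The server should therefore withhold information from its own training routine. ListSFL releases a summary only when a sufficient share of its information helps to predict fresh records.

## III. System Design

### A. Overview

Fix $t$ with $n=n(t)\ge1$. A *frame* consists of $n_i(t)$ consecutive records from each client $i$. The frames $X_1,X_2,\dots$ are i.i.d. given $P$, and $K$ frames are complete by time $Kt$. We write $X^r=(X_1,\dots,X_r)$. Information is measured in nats. With $b$-bit records, a frame has entropy at most $B=bn$.

ListSFL starts from a finitely supported *design prior* $\Pi$ on $\mathcal P$. This prior is only a device, and the final guarantee holds for every $P\in\mathcal P$. The control module repeatedly summarizes fresh frames, appends the summary to a transcript $T$, and discards those frames. The training module sees only $T$. We denote the posterior given $T$ by $\Pi_T$.

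### B. Control Module

**1) Residual Monitoring.** A *report* is a finite-valued random variable $U$ that may depend on $P$ and is independent of the frames given $P$. A summary of discarded frames is a report with respect to the remaining frames. For an integer $m\ge1$ and a price $\lambda\in(0,1]$, the *residual* of a prior is

$$
\mathcal R_{m,\lambda}(\Pi)=\sup_{U}\big\{I(U;X^m)-\lambda I(U;P)\big\}\in[0,mB], \tag{4}
$$

where $U$ ranges over reports. We call the expression in braces the *profit* of $U$. The module aims to make the expected value of $\mathcal R_{1,1/4}(\Pi_T)$ at most $\rho=1/(80n)$.

**2) List Selection.** A profitable report may require knowledge of $P$, so the server imitates it. For a report $U$, let $Y_{r,k}$ be a list of $k$ independent draws from the conditional law of $U$ given $X^r$. Put

$$
h(r)=I(U;X^r),\qquad D_r(k)=h(r)-\frac{I(Y_{r,k};X^r)}{k}. \tag{5}
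$$

Thus $D_r(k)$ measures the redundancy per entry of the list.

A *release* has parameters $(m,\lambda,J,A)$, where $J$ and $A$ are positive integers. All quantities are computed under the current posterior. If $\mathcal R_{m,\lambda}\le8mB/A^J$, the release is empty. Otherwise it has four steps.

1. Choose a report $U$ with profit at least $\mathcal R_{m,\lambda}/2$.
2. Set $r_0=m$. For $j=0,\dots,J-1$, set $r_{j+1}=ir_j$, where $i\in\{2,\dots,\lceil4J/\lambda\rceil+1\}$ minimizes $h(ir_j)-h((i-1)r_j)$.
3. Set $k_j=A^{J-j}$, and choose $j<J$ to maximize $D_{r_j}(k_j)-D_{r_{j+1}}(k_{j+1})$.
4. Take $r_j$ fresh frames and append the list $Y_{r_j,k_j}$ to the transcript.

With each release we associate the parameters

$$
m'=m\big(\lceil4J/\lambda\rceil+1\big)^J,\qquad \lambda'=\frac{\lambda}{4AJ}. \tag{6}
$$

A release uses at most $m'$ frames.

**3) Schedule Configuration.** Given $\delta>0$, put

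$$
\Lambda=B/\rho,\qquad s=\lceil3/\delta\rceil,\qquad q=4s^2,\qquad J_\ell=q^{s-\ell}\quad(0\le\ell\le s).
$$

Start from $(m_0,\lambda_0)=(1,1/4)$. For $\ell<s$, set $A_\ell=\lceil(32m_\ell\Lambda)^{1/J_\ell}\rceil$, and obtain $(m_{\ell+1},\lambda_{\ell+1})$ from $(m_\ell,\lambda_\ell,J_\ell,A_\ell)$ by (6). Finally, set

$$
\Gamma=\big\lceil16J_0(m_s\Lambda)^{1/s}\big\rceil.
$$

The module runs stages $\ell=s-1,\dots,0$ in this order. Stage $\ell$ performs releases with parameters $(m_\ell,\lambda_\ell,J_\ell,A_\ell)$. Their number is the value in $\{0,\dots,\Gamma-1\}$ that minimizes $\mathbb E\,\mathcal R_{m_\ell,\lambda_\ell}(\Pi_T)$ at the end of the stage. It is computed from the design prior in advance.

### C. Training Module

**1) Activation Synthesis.** The server forms $Q=\mathbb E[P\mid T]$, which lies in $\mathcal P$ by convexity. If it meets an outcome that is impossible under the design prior, it uses a fixed element of $\mathcal P$ instead.

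**2) Top Model Training.** The server returns $\boldsymbol w=\mathcal A(Q)$. The training routine $\mathcal A:\mathcal P\to\mathbb R^d$ is an arbitrary map fixed in advance. For example, it may run any number of gradient steps on $F_Q$.

## IV. Convergence Analysis

We use three assumptions.

**Assumption 1** *(Finite Independent Records).* The records are independent, are generated as in Section II-A, and satisfy $M|\mathcal X|\le2^b$ with $b\ge1$.

**Assumption 2** *(Known Loss and Free Computation).* Each $f(\cdot\,;c,a)$ is nonnegative and differentiable on $\mathbb R^d$. The server knows $f$, $\sigma$, and all $\tau_i$ and $\mathbf V_i$. Its computation takes no time.

**Assumption 3** *(Bounded Gradient Second Moment).* The true tuple $P$ satisfies (1).

We abbreviate $\omega=\omega(t)$ and $\nu_c=\nu_c(t)$.

**Lemma 1.** *We have $\omega^2\ge1/n$. For every fixed $\boldsymbol w$, there is a function $\hat{\boldsymbol g}$ of one frame such that*

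$$
\mathbb E\|\hat{\boldsymbol g}-\nabla F_P(\boldsymbol w)\|^2\le\sigma^2\omega^2\quad\text{for all }P\in\mathcal P.
$$

*Proof.* Since $\sum_c\nu_c=n$, the constant vector $u_c=n^{-1/2}$ is feasible in (2). This gives the first claim.

For $\kappa>0$, let $u_c=\min\{1,\Phi_0(c)/(\kappa\nu_c)\}$, with $u_c=1$ when $\nu_c=0$. The sum $\sum_c\nu_cu_c^2$ is continuous in $\kappa$, equals $n$ for small $\kappa$, and tends to zero. Choose $\kappa$ so that it equals $1$.

Put $\beta_c=\Phi_0(c)-\kappa\nu_cu_c\ge0$. If $\beta_c>0$, then $u_c=1$. Hence

$$
\kappa+\sum_c\beta_c=\sum_c\Phi_0(c)u_c\le\omega .
$$

Let $\hat{\boldsymbol g}$ be the sum of $\kappa u_c\nabla f(\boldsymbol w;c,a)$ over the records $(c,a)$ of the frame. By (1), its bias has norm at most $\sigma\sum_c\beta_c$. By independence, its variance is at most $\sigma^2\kappa^2\sum_c\nu_cu_c^2=\sigma^2\kappa^2$. The second claim follows. ∎

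The next lemma shows that the profit of a released report is deducted from the residual.

**Lemma 2.** *For every report $Y$,*

$$
\mathbb E\,\mathcal R_{m,\lambda}(\Pi_Y)\le\mathcal R_{m,\lambda}(\Pi)-\big[I(Y;X^m)-\lambda I(Y;P)\big].
$$

*Proof.* Fix $\eta>0$. For each value $y$, choose a report for $\Pi_y$ with profit at least $\mathcal R_{m,\lambda}(\Pi_y)-\eta$. Let $U$ be drawn according to this choice when $Y=y$. Then $(Y,U)$ is a report for $\Pi$. By the chain rule, its profit is the profit of $Y$ plus $I(U;X^m\mid Y)-\lambda I(U;P\mid Y)$. The latter is at least $\mathbb E\,\mathcal R_{m,\lambda}(\Pi_Y)-\eta$. Let $\eta\to0$. ∎

The main tool is the following inequality. It bounds from below what a list says about frames that were not used to draw it.

**Lemma 3.** *For every report $U$ and all positive integers $r,k$,*

$$
I(Y_{r,k};P)\le kh(r),\qquad D_r(1)=0,\qquad D_r(k)\ge h(r)-\frac{rB}{k}. \tag{7}
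$$

*Moreover, for all integers $r'>r$ and $k'\ge1$,*

$$
I(Y_{r,k};X_{r+1},\dots,X_{r'})\ge k'\Big[D_r(k)-D_{r'}(k')-\big(h(r')-h(r'-r)\big)\Big]. \tag{8}
$$

*Proof.* If $Z_1,\dots,Z_k$ are i.i.d. given $(G,G')$, subadditivity of entropy gives

$$
I(Z_1,\dots,Z_k;G\mid G')\le k\,I(Z_1;G\mid G'). \tag{9}
$$

One entry of $Y_{r,k}$ has the same joint law with $X^r$ as $U$ does. Hence $D_r(1)=0$, and data processing and (9) give $I(Y_{r,k};P)\le I(Y_{r,k};X^r)\le kh(r)$. Also $I(Y_{r,k};X^r)\le rB$. This proves (7).

For (8), write $S=X^r$, $S'=(X_{r+1},\dots,X_{r'})$ and $Y=Y_{r,k}$. Using independent randomness, draw a second list $Y'=Y_{r',k'}$ from the law of $U$ given $(S,S')$. By the chain rule,

$$
I(Y;S')\ge I(Y';S')-I(Y';S'\mid Y). \tag{10}
$$

*The first term.* By (9) and exchangeability of the frames,

$$
I(Y';S\mid S')\le k'I(U;S\mid S')=k'\big[h(r')-h(r'-r)\big].
$$

By definition, $I(Y';S,S')=k'[h(r')-D_{r'}(k')]$. Subtracting gives

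$$
I(Y';S')\ge k'\big[h(r'-r)-D_{r'}(k')\big]. \tag{11}
$$

*The second term.* The entries of $Y'$ are i.i.d. given $(S,S',Y)$. By (9),

$$
I(Y';S'\mid Y)\le I(Y';S,S'\mid Y)\le k'\big[I(Y'_1;S\mid Y)+I(Y'_1;S'\mid S,Y)\big].
$$

Given $S$, the list $Y$ is independent of $(S',Y'_1)$. Therefore

$$
I(Y'_1;S'\mid S,Y)=I(U;S'\mid S)=h(r')-h(r).
$$

Given $(S,Y)$, the entry $Y'_1$ has the law of $U$ given $S$. Thus $(S,Y,Y'_1)$ has the law of $(S,Y_{r,k+1})$, and

$$
I(Y'_1;S\mid Y)=I(Y_{r,k+1};S)-I(Y_{r,k};S).
$$

This increment equals the entropy of a new entry given the $k$ earlier entries, minus the entropy of one entry given $S$. By exchangeability of the entries, it is nonincreasing in $k$. It is therefore at most $I(Y_{r,k};S)/k=h(r)-D_r(k)$. We conclude that

$$
I(Y';S'\mid Y)\le k'\big[h(r')-D_r(k)\big]. \tag{12}
$$

Substituting (11) and (12) into (10) proves (8). ∎

**Lemma 4.** *For every finitely supported prior $\Pi$, let $Y$ be the output of a release with parameters $(m,\lambda,J,A)$. With $X^{m'}$ denoting fresh frames,*

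$$
I(Y;X^{m'})-\lambda'I(Y;P)\ge\frac1{8J}\Big(\mathcal R_{m,\lambda}(\Pi)-\frac{8mB}{A^J}\Big).
$$

*Proof.* Write $\mathcal R=\mathcal R_{m,\lambda}(\Pi)$. For an empty release, the left side is zero and the right side is nonpositive.

Otherwise, put $\gamma=h(m)$. The report $U$ has profit at least $\mathcal R/2>0$, so

$$
\gamma\ge\frac{\mathcal R}2\ge\frac{4mB}{A^J},\qquad h(r)\le I(U;P)\le\frac\gamma\lambda\quad\text{for all }r.
$$

The $\lceil4J/\lambda\rceil$ increments compared in step 2 sum to at most $\gamma/\lambda$. Hence, for every $j<J$,

$$
h(r_{j+1})-h(r_{j+1}-r_j)\le\frac{\gamma}{4J}.
$$

By (7), $D_{r_0}(k_0)\ge\gamma-mB/A^J\ge3\gamma/4$ and $D_{r_J}(k_J)=0$. The differences in step 3 telescope, so the chosen one is at least $3\gamma/(4J)$.

Apply (8) with $(r,k,r',k')=(r_j,k_j,r_{j+1},k_{j+1})$. Since $r_{j+1}-r_j\le m'$, we obtain

$$
I(Y;X^{m'})\ge\frac{k_{j+1}\gamma}{2J}.
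$$

On the other hand, (7) gives

$$
\lambda'I(Y;P)\le\frac{\lambda}{4AJ}\cdot Ak_{j+1}\cdot\frac\gamma\lambda=\frac{k_{j+1}\gamma}{4J}.
$$

The profit is thus at least $\gamma/(4J)\ge\mathcal R/(8J)$. ∎

**Lemma 5.** *When $P$ is drawn from the design prior, the final transcript satisfies $\mathbb E\,\mathcal R_{1,1/4}(\Pi_T)\le\rho$. The control module uses at most $C_\delta\Lambda^\delta$ frames, where $C_\delta$ depends only on $\delta$.*

*Proof.* Write $\mathcal R_\ell=\mathcal R_{m_\ell,\lambda_\ell}$. Let $e_s=\mathcal R_s(\Pi)\le m_sB$. For $\ell<s$, let $e_\ell$ be the expected value of $\mathcal R_\ell$ at the end of stage $\ell$.

Consider stage $\ell$, and let $T_i$ be the transcript that would result from $i$ releases in this stage. The choice of $A_\ell$ ensures that $8m_\ell B/A_\ell^{J_\ell}\le\rho/4$. Applying Lemmas 2 and 4 conditionally on $T_i$ gives

$$
\mathbb E\,\mathcal R_{\ell+1}(\Pi_{T_i})-\mathbb E\,\mathcal R_{\ell+1}(\Pi_{T_{i+1}})\ge\frac{\mathbb E\,\mathcal R_\ell(\Pi_{T_i})-\rho/4}{8J_\ell}.
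$$

Sum over $i=0,\dots,\Gamma-1$. The left sides sum to at most $e_{\ell+1}$, because residuals are nonnegative. Since the stage stops at the best $i$,

$$
e_\ell\le\frac{8J_\ell}{\Gamma}e_{\ell+1}+\frac\rho4\le\frac{e_{\ell+1}}{2(m_s\Lambda)^{1/s}}+\frac\rho4 .
$$

Iterating yields $e_0\le2^{-s}B/\Lambda+\rho/2\le\rho$.

It remains to count frames. Let $\lesssim$ hide factors that depend only on $s$. We claim that

$$
m_\ell\lesssim\Lambda^{\ell/s^2},\qquad \lambda_\ell^{-1}\lesssim\Lambda^{4/(qJ_\ell)}.
$$

Both bounds hold for $\ell=0$. Suppose that they hold for some $\ell<s$. Then $m_\ell\lesssim\Lambda$, so $A_\ell\lesssim\Lambda^{2/J_\ell}$. By (6) and $q\ge4$,

$$
\lambda_{\ell+1}^{-1}\lesssim\Lambda^{2/J_\ell+4/(qJ_\ell)}\le\Lambda^{4/J_\ell}=\Lambda^{4/(qJ_{\ell+1})},
$$

$$
m_{\ell+1}\lesssim m_\ell\lambda_\ell^{-J_\ell}\lesssim m_\ell\Lambda^{4/q}\lesssim\Lambda^{(\ell+1)/s^2}.
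$$

This proves the claim. Hence $m_s\lesssim\Lambda^{1/s}$ and $\Gamma\lesssim\Lambda^{2/s}$. The number of frames is at most $s\Gamma m_s\lesssim\Lambda^{3/s}\le\Lambda^\delta$. ∎

We next show that when the residual is small, the prior already predicts any bounded vector that one frame can estimate.

**Lemma 6.** *Let $P\sim\Pi$, and let $\boldsymbol g=\boldsymbol g(P)\in\mathbb R^d$ satisfy $\|\boldsymbol g\|\le\sigma$. For every function $\hat{\boldsymbol g}$ of one frame $X$,*

$$
\mathbb E\|\boldsymbol g-\mathbb E\boldsymbol g\|^2\le5\,\mathbb E\|\hat{\boldsymbol g}-\boldsymbol g\|^2+80\sigma^2\mathcal R_{1,1/4}(\Pi).
$$

*Proof.* Rescale so that $\sigma=1$, and write $\mathcal R=\mathcal R_{1,1/4}(\Pi)$.

First consider a scalar $\phi=\phi(P)\in[-1,1]$, and put $\psi=(\phi-\mathbb E\phi)/2$. Let $U\in\{-1,1\}$ be a report with $\mathbb E[U\mid P]=\psi$. Its marginal law is uniform. Bounding KL divergence by $\chi^2$ divergence gives $I(U;P)\le\mathbb E\psi^2$. Pinsker's inequality gives

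$$
I(U;X)\ge\tfrac12\mathbb E\big(\mathbb E[\psi\mid X]\big)^2=\tfrac12\big(\mathbb E\psi^2-\mathbb E\operatorname{Var}(\psi\mid X)\big).
$$

Since $I(U;X)-\frac14I(U;P)\le\mathcal R$, it follows that

$$
\operatorname{Var}\phi\le2\,\mathbb E\operatorname{Var}(\phi\mid X)+16\mathcal R. \tag{13}
$$

We pass to vectors using random Fourier features [14]. Let $\varphi(\boldsymbol x)=\cos(\langle\boldsymbol\xi,\boldsymbol x\rangle+\vartheta)$, where $\boldsymbol\xi$ is standard Gaussian and $\vartheta$ is independent and uniform on $[0,2\pi]$. Then

$$
\mathbb E_\varphi\big(\varphi(\boldsymbol x)-\varphi(\boldsymbol y)\big)^2=1-e^{-\|\boldsymbol x-\boldsymbol y\|^2/2}.
$$

This quantity is at most $\|\boldsymbol x-\boldsymbol y\|^2/2$. When $\|\boldsymbol x-\boldsymbol y\|\le2$, it is at least $\|\boldsymbol x-\boldsymbol y\|^2/5$.

With $\boldsymbol g'$ an independent copy of $\boldsymbol g$, we therefore have

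$$
\mathbb E_\varphi\operatorname{Var}\varphi(\boldsymbol g)\ge\tfrac1{10}\mathbb E\|\boldsymbol g-\boldsymbol g'\|^2=\tfrac15\mathbb E\|\boldsymbol g-\mathbb E\boldsymbol g\|^2,
$$

$$
\mathbb E_\varphi\mathbb E\operatorname{Var}\big(\varphi(\boldsymbol g)\mid X\big)\le\mathbb E_\varphi\mathbb E\big(\varphi(\boldsymbol g)-\varphi(\hat{\boldsymbol g})\big)^2\le\tfrac12\mathbb E\|\boldsymbol g-\hat{\boldsymbol g}\|^2.
$$

Apply (13) to $\phi=\varphi(\boldsymbol g)$ and average over $\varphi$. ∎

**Theorem 1.** *For every $\delta>0$ there is a constant $C_\delta$, depending only on $\delta$, with the following property. Let Assumptions 1–3 hold, let $n(t)\ge1$, and fix any routine $\mathcal A:\mathcal P\to\mathbb R^d$. There is a random choice among finitely many design priors, not depending on $P$, for which ListSFL finishes by time*

$$
C_\delta\big(b\,n(t)\big)^\delta\,t
$$

*and its outputs $Q$ and $\boldsymbol w=\mathcal A(Q)$ satisfy*

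$$
\mathbb E\|\nabla F_P(\boldsymbol w)-\nabla F_Q(\boldsymbol w)\|^2\le7\sigma^2\omega(t)^2\quad\text{for every }P\in\mathcal P. \tag{14}
$$

*Moreover, $\mathcal A$ can be chosen so that*

$$
\mathbb E\|\nabla F_P(\boldsymbol w)\|^2\le9\sigma^2\omega(t)^2\quad\text{for every }P\in\mathcal P. \tag{15}
$$

*Proof.* We have $\Lambda=80bn^2\le80(bn)^2$. Running the schedule with $\delta/2$ in place of $\delta$ gives the time bound by Lemma 5.

*Average error.* Suppose first that $P$ is drawn from the design prior. Given $T$, the model $\boldsymbol w$ is fixed. The vector $\boldsymbol g(P)=\nabla F_P(\boldsymbol w)$ has norm at most $\sigma$ and is linear in $P$. Its posterior mean is therefore $\nabla F_Q(\boldsymbol w)$. Apply Lemma 6 to $\Pi_T$ with the estimator of Lemma 1, and average over $T$. By Lemma 5,

$$
\mathbb E\|\nabla F_P(\boldsymbol w)-\nabla F_Q(\boldsymbol w)\|^2\le5\sigma^2\omega^2+80\sigma^2\rho\le6\sigma^2\omega^2. \tag{16}
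$$

*Reduction to finitely many distributions.* Call the left side of (14) the *risk* at $P$. If $P_c(a)>0$ for some $P\in\mathcal P$, then (1) implies $\sup_{\boldsymbol w}\|\nabla f(\boldsymbol w;c,a)\|<\infty$. There are finitely many records, so $\nabla F_P(\boldsymbol w)$ is Lipschitz in $P\in\mathcal P$, uniformly in $\boldsymbol w$.

The squared error is at most $4\sigma^2$, and the law of the frames is Lipschitz in $P$ in total variation. Hence the risks of all procedures with the given frame budget share one Lipschitz constant. We can thus fix a finite net $\mathcal P_0\subset\mathcal P$ such that every worst-case risk on $\mathcal P$ exceeds that on $\mathcal P_0$ by at most $\sigma^2\omega^2/2$.

*Removing the prior.* Let $\mathcal C\subset\mathbb R^{\mathcal P_0}$ be the convex hull of the risk vectors of ListSFL over all design priors on $\mathcal P_0$. Suppose that $\mathcal C$ misses the open convex set

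$$
\{x:\ x_P<6.5\,\sigma^2\omega^2\text{ for all }P\in\mathcal P_0\}.
$$

A separating hyperplane then gives a probability vector $\Pi$ with $\sum_P\Pi(P)x_P\ge6.5\,\sigma^2\omega^2$ for all $x\in\mathcal C$. This contradicts (16) for the design prior $\Pi$. Some finite mixture therefore has risk below $6.5\,\sigma^2\omega^2$ on $\mathcal P_0$, which proves (14).

*Stationarity.* Let $\mathcal A(Q)$ be a minimizer of

$$
F_Q(\boldsymbol w)+\frac{\sigma\omega}{3}\sqrt{1+\|\boldsymbol w\|^2}.
$$

A minimizer exists because $F_Q$ is continuous and nonnegative. It satisfies $\|\nabla F_Q(\boldsymbol w)\|\le\sigma\omega/3$. Now (15) follows from (14), Minkowski's inequality and $\sqrt7+1/3<3$. ∎

**Corollary 1.** *Let Assumptions 1–3 hold, and let $\delta>0$ and $0<\epsilon\le\sigma$. The server can guarantee $\mathbb E\|\nabla F_P(\boldsymbol w)\|^2\le\epsilon^2$ with the following resources, where $C'_\delta$ depends only on $\delta$.*

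1. *For $N=M=1$, it needs at most $C'_\delta(b\sigma/\epsilon)^\delta\,\sigma^2/\epsilon^2$ records.*
2. *In general, it needs time at most $C_\delta\big(b\,n(t_\epsilon)\big)^\delta\,t_\epsilon$, where*

$$
t_\epsilon=\max_i\tau_i+\frac{18\sigma^2}{\epsilon^2}\cdot\frac{1+\chi^2(\Phi_0\|\Psi)}{\sum_i1/\tau_i}.
$$

*Proof.* For $N=M=1$ we have $\omega^2=1/n$. Take $n=\lceil9\sigma^2/\epsilon^2\rceil$ and apply Theorem 1 with $\delta/2$. The second part follows from (3) and (15). ∎

Real-valued activations can be handled by rounding. Suppose that $a\in[-1,1]^k$ and that $\nabla f$ is $L_a$-Lipschitz in $a$, uniformly in $\boldsymbol w$ and $c$. Rounding $a$ to distance $\epsilon/L_a$ changes each gradient by at most $\epsilon$. Corollary 1 then applies with $\sigma+\epsilon$ in place of $\sigma$ and

$$
b=O\big(\log M+k\log(2+kL_a/\epsilon)\big).
$$

Under this Lipschitz condition, the width $k$ of the split layer enters the sample bound only subpolynomially.

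## V. Evaluation

Our evaluation is analytical. Both lower bounds below apply to every randomized server procedure, with no limit on computation or on reuse of records.

### A. Overall Performance

**Theorem 2.** *For all speeds, label distributions, $\sigma>0$ and $t\ge0$, there is a loss with one-bit activations and $d=1$, satisfying Assumption 2, such that every procedure that stops by time $t$ has*

$$
\sup_{P\in\mathcal P}\mathbb E\,|F_P'(w)|^2\ge\frac{\sigma^2\omega(t)^2}{60}.
$$

*Proof.* We use Le Cam's two-point method. Let $a\in\{-1,1\}$ and $f(w;c,a)=\sigma\ln(1+e^{-aw})$. Every tuple satisfies (1), and

$$
F_P'(w)=\sigma\Big(\frac1{1+e^{-w}}-\sum_c\Phi_0(c)P_c(1)\Big).
$$

Let $u$ attain (2), and set $P_c^\pm(1)=1/2\pm u_c/4$. The two derivatives differ by $\sigma\omega/2$ at every $w$, so their squares sum to at least $\sigma^2\omega^2/8$. Also,

$$
\mathrm{KL}(P_c^+\|P_c^-)=\frac{u_c}2\ln\frac{2+u_c}{2-u_c}\le u_c^2 .
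$$

The two laws of all records up to time $t$ thus have KL divergence at most $\sum_c\nu_cu_c^2\le1$. By Pinsker's inequality, their total variation distance is at most $1/\sqrt2$. One of the two risks is therefore at least

$$
\frac{(1-1/\sqrt2)\,\sigma^2\omega^2}{16}\ge\frac{\sigma^2\omega^2}{60}.\qquad∎
$$

Together with Theorem 1, this determines the cost of horizontal inconsistency. No procedure improves on accuracy $\sigma\omega(t)$ by more than a constant at time $t$, and ListSFL reaches $3\sigma\omega(t)$ at time $t\,(b\,n(t))^{o(1)}$.

### B. Effect of Record Size

**Theorem 3.** *Let $N=M=1$, $b\ge4$, $\sigma>0$ and $n\ge1$. There is a smooth convex loss on $b$-bit records, satisfying Assumption 2, such that every procedure that uses $n$ records has*

$$
\sup_{P\in\mathcal P}\mathbb E\|\nabla F_P(\boldsymbol w)\|^2\ge\frac{\sigma^2}{60}\min\Big\{1,\frac{\log_2\lfloor b/2\rfloor}{2n}\Big\}.
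$$

*Proof.* Put $k=\lfloor b/2\rfloor$ and $p=\min\{1,(\log_2k)/(2n)\}$. For $a\in\{-1,0,1\}^k$ and $\boldsymbol w\in\mathbb R^k$, let

$$
f(\boldsymbol w;a)=\frac{\sigma}{\sqrt p}\sqrt{1+\sum_ja_j^2(w_j-a_j)^2}.
$$

Draw a uniform sign vector $\boldsymbol z\in\{-1,1\}^k$. With probability $1-p$, a record is $a=0$. Otherwise it is *informative*, and each $a_j$ independently equals $z_j$ or $0$ with equal probability. The gradient vanishes for $a=0$ and always has norm at most $\sigma/\sqrt p$, so (1) holds.

For $\boldsymbol v=\boldsymbol w-\boldsymbol z$, we have

$$
\langle\nabla F_P(\boldsymbol w),\boldsymbol v\rangle\ge\sigma\sqrt p\,\frac{\|\boldsymbol v\|^2}{2\sqrt{1+\|\boldsymbol v\|^2}}.
$$

Hence $\|\nabla F_P(\boldsymbol w)\|^2\ge\sigma^2p/8$ whenever $\|\boldsymbol v\|\ge1$.

By Markov's inequality, with probability at least $1/2$ there are at most $\log_2k$ informative records. Given such a count, each coordinate is independently unseen with probability at least $1/k$. Some coordinate is then unseen with probability at least $1-1/e$. Given the records, the sign of the first unseen coordinate is uniform, so $\|\boldsymbol v\|\ge1$ with conditional probability at least $1/2$. The average risk is therefore at least

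$$
\frac{1-1/e}{4}\cdot\frac{\sigma^2p}{8}\ge\frac{\sigma^2p}{60}.\qquad∎
$$

### C. Comparison with Earlier Bounds

Table I compares sample bounds for $N=M=1$. Here $L$ is a smoothness constant, $\Delta$ is the initial loss gap, and $G$ is a uniform bound on the sample gradients.

**Table I.** Records sufficient for population gradient norm $\epsilon$, up to constants.

| Method | Leading term | Main requirement |
|---|---|---|
| SGD [5] | $L\Delta\sigma^2/\epsilon^4$ | Smooth objective |
| SPIDER [6] | $L\Delta\sigma/\epsilon^3$ | Mean-square smooth losses |
| Uniform convergence [15] | $dG^2/\epsilon^2$, up to logarithms | Smooth losses, bounded domain |
| Histogram of records | $2^bG^2/\epsilon^2$ | Known loss, $b$-bit records |
| **ListSFL** | $C'_\delta(b\sigma/\epsilon)^\delta\sigma^2/\epsilon^2$ | Known loss, $b$-bit records, unlimited computation |

For unrelated client distributions, $t_\epsilon$ has order

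$$
\max_i\tau_i+\frac{\sigma^2}{\epsilon^2N^2}\sum_i\tau_i.
$$

The optimal first-order time, under smoothness and bounded variance, is $L\Delta/\epsilon^2$ times this quantity [8], [9]. In our setting, Corollary 1 replaces that multiplier by $C_\delta(b\,n(t_\epsilon))^\delta$. This does not contradict the first-order lower bounds, because our server knows the loss and evaluates it at no cost.

### D. Limitations

The bottom model is frozen, so we do not address the vertical inconsistency studied in [4]. Theorem 1 covers all parameters of a model only if the records are the raw examples.

The design priors come from a minimax argument, and we prove no bound on computation. The constant $C_\delta$ grows very quickly as $\delta\to0$. A gap also remains between the necessary factor $\log b$ and our subpolynomial factor.

## VI. Related Work

Several SFL systems improve the activation stream that reaches the top model. MergeSFL merges activations [2], GAS generates them [3], and CoASFL selects them from a buffer according to labels and participation [4]. These works analyze or measure particular protocols. The buffer and the balanced objective of CoASFL suggested our question, and the use of synthetic activations follows GAS.

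In optimization theory, Arjevani et al. settled the stochastic first-order complexity of stationarity [7]. Recent lower bounds also let a first-order method query a sample repeatedly [16]. Tyurin and Richtárik, and later Maranjyan and Richtárik, obtained optimal first-order times for workers of unequal speed [8], [9]. The closest optimization result is that of Foster et al. [10]. They separated sample complexity from oracle complexity and obtained nearly $\sigma^2/\epsilon^2$ samples for smooth convex losses. Arora et al. obtained a nonconvex population rate with non-private term $n^{-1/3}$, and noted that no sample lower bound beyond the convex one was known [11]. Corollary 1 shows that the convex exponent is attainable without convexity when records have polynomially many bits.

Adaptive data analysis studies the reuse of samples more generally [17], [18]. Private multiplicative weights maintains a synthetic distribution [19], and its sample bounds grow as $\sqrt b$. This dependence is necessary against analysts who know the data distribution [20]. Elder introduced the Bayesian setting in which the analyst has no such knowledge, and showed that the posterior mean can still be attacked [13]. Nissim, Stemmer and Tsfadia proved computational lower bounds in a related model [21]. Our training routine plays the role of such an analyst, since it sees only $Q$.

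The residual (4) is a form of the information bottleneck objective [22]. Its link to correlation bounds, which underlies (13), is known from strong data processing inequalities [23]. Reducing correlations by conditioning, with a telescoping entropy bound, appears in the pinning arguments of Montanari [24] and of Raghavendra and Tan [25]. To our knowledge, the list inequality (8), its use to imitate a profitable report from few samples, and the resulting stationarity bound are new.

## VII. Conclusion

We have studied how many fresh activations an SFL server needs when the bottom model is frozen, records have finite precision, and computation is unlimited. For a known nonnegative differentiable loss with bounded gradient second moment, ListSFL finds an approximate stationary point with only subpolynomially more data than one gradient estimate requires. The same holds for waiting time under any known fixed client speeds and label distributions, and an overhead of at least $\log b$ is necessary in the worst case. The exact overhead, efficient constructions, and joint training of the bottom model remain open.
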